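# On the Hardness of Properly Learning OR-Gate Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and History

We study distributions over $\{0,1\}^n$ generated by one layer of OR gates with unbiased hidden inputs, and ask how hard it is to find such a circuit that approximates the target. We call this *proper* learning. Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie [14] showed that a circuit of fan-in $k$ can be reconstructed exactly in time polynomial in $n$ and $k^k$. We show that, under standard worst-case assumptions, the factor $k^{O(k)}$ cannot be improved by any algorithm whose hypothesis is a circuit of this kind, even if it seeks only a very rough approximation.

Our main result holds for any fixed $0<\gamma<1$, in the range $50\log n\le k\log k$ and $k\le(\gamma/18)\log n$. It says that proper learning from at most $k^{k/6}$ observations is NP-hard under randomized reductions. This remains true if the learner need only achieve Kullback-Leibler divergence $n^{1-\gamma}$, whereas the uniform distribution achieves $n$. It also remains true if the hypothesis is a mixture of polynomially many OR circuits of unrestricted fan-in, with input biases taken from any fixed finite set of rationals.

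The restriction on the sample size is what allows an NP-hardness result for a problem that is solvable in quasi-polynomial time. For circuits of unrestricted fan-in and constant error, the picture is as follows.

- Polynomially many observations suffice if computation is free.
- With up to $n^{(\log\log n)/220}$ observations, finding a good circuit is NP-hard.
- With $n^{O(\log\log n)}$ observations, a good circuit can be found in time $n^{O(\log\log n)}$.

Thus proper learning takes time $n^{\Theta(\log\log n)}$, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$. We also find that the algorithm of Kearns et al. reaches the boundary of polynomial time. It is polynomial when $k\log k=O(\log n)$, and when $k\log k=\omega(\log n)$ a polynomial-time proper learner exists if and only if $\mathrm{NP}=\mathrm{RP}$. These hardness results are representation dependent. They do not apply to arbitrary generators, or to OR circuits with arbitrary biases.

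OR-gate distributions are a special case of noisy-OR networks. Algorithms for such networks under structural assumptions were given by Kearns and Mansour [13], Jernite, Halpern and Sontag [11], and Arora, Ge, Ma and Risteski [3]. We know of no published superpolynomial lower bound for properly learning the class of [14]. Representation-dependent hardness goes back to Pitt and Valiant [17]. For distributions, NP-hardness was shown by Abe and Warmuth [1] for probabilistic automata, and by Daskalakis, Diakonikolas and Servedio [6] for transformed product distributions. Chvátal [5] proved that it is NP-hard to realize prescribed pairwise intersection sizes by a family of sets. This does not by itself give hardness of learning, since observations also reveal intersections of higher order.

Tradeoffs between sample size and running time were first derived from cryptographic assumptions by Decatur, Goldreich and Ron [7]. The work closest to ours is that of Blanc, Koch, Strassle and Tan [4], who derive such tradeoffs from NP-hardness for specially constructed concept classes. Their bounds hold against improper learners, but their problems become easy once the sample size is polynomial in the size of the target. They ask about natural classes and about settings other than PAC learning. Here the class is a previously studied one, and hardness persists at superpolynomial sample sizes.

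The main difficulty is that our reduction must supply observations from a circuit that encodes an NP witness without knowing the witness. We construct a circuit in which the intersection sizes of up to about $(\log k)/5$ gates do not depend on the witness. Nevertheless, any circuit with the same intersection sizes on just three gates at a time certifies that a witness exists. We then mask the gates, so that intersections of high order are almost never observed.

Several ingredients are borrowed. Our gadget is a relative of the even and odd set systems that show the limits of inclusion-exclusion [12, 16]. The masks adapt the control outputs in Theorem 1 of [14]. Simulating limited views of a locally checkable proof is the idea behind zero-knowledge PCPs [15]. The passage from label cover to linear equations by way of a Hadamard matrix follows Arora, Babai, Stern and Sweedyk [2].

## 2 Preliminaries

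Logarithms are to base 2. An *OR circuit* has $n$ output gates, each computing the OR of some of its independent random input bits. A gate with no inputs outputs 0. The *bias* of an input is the probability that it is 1, and a circuit is *fair* if all biases are $1/2$. We identify a circuit with the distribution it generates. Let $OR_n^k$ be the class of fair circuits of fan-in at most $k$, and let $OR_n=\bigcup_k OR_n^k$. We write $KL$ for Kullback-Leibler divergence and $TV$ for total variation distance.

**Definition 1** *An algorithm* properly learns *a class to error $\epsilon$ if, given independent observations from any $D$ in the class, it outputs with probability at least $2/3$ a fair circuit $H$ with $TV(D,H)\le\epsilon$.*

Our lower bound allows more general hypotheses. Fix a finite set $\Theta$ of rationals in $(0,1)$ containing $1/2$.

**Definition 2** *A* $\Theta$-circuit *is an OR circuit of any size with all biases in $\Theta$. A* $\Theta$-mixture *is a mixture of an explicit list of $\Theta$-circuits.*

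The *overlap* of two distributions is $ov(P,Q)=\sum_y\min(P[y],Q[y])=1-TV(P,Q)$. For every event $\mathcal E$ and every mixture $\sum_i a_iQ_i$,

$$ov(P,Q)\le P[\mathcal E]+Q[\overline{\mathcal E}],\qquad ov\Big(P,\sum_i a_iQ_i\Big)\le\sum_i ov(P,Q_i).\tag{1}$$

The Jensen and Cauchy-Schwarz inequalities give $2^{-KL(P\|Q)/2}\le\sum_y\sqrt{P[y]Q[y]}\le\sqrt{2\,ov(P,Q)}$, and hence the standard bound

$$ov(P,Q)\ge 2^{-KL(P\|Q)-1}.\tag{2}$$

It will be useful to allow a fractional number of inputs.

**Definition 3** *A* weight function *$\mu$ on a set of gates assigns a number $\mu(A)\ge0$ to each nonempty subset $A$. To draw from the distribution $D_\mu$, activate each $A$ independently with probability $1-2^{-\mu(A)}$, and output 1 on exactly the gates lying in an active set.*

If $\mu$ is integer valued, then $D_\mu$ is the fair circuit in which $\mu(A)$ inputs feed exactly the gates of $A$. For a nonempty set $T$ of gates, define the intersection and union sizes

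$$I_\mu(T)=\sum_{A\supseteq T}\mu(A),\qquad U_\mu(T)=\sum_{A\cap T\ne\emptyset}\mu(A).$$

All gates of $T$ output 0 with probability $2^{-U_\mu(T)}$. By inclusion-exclusion, the values of $I_\mu$ and of $U_\mu$ on the subsets of a set $\Omega$ are linear functions of one another. Either family of values therefore determines the marginal of $D_\mu$ on $\Omega$.

Finally, we need a tail bound of Gavinsky, Lovett, Saks and Srinivasan [9]. Suppose that $X_1,\dots,X_m$ are $\{0,1\}$-valued functions of independent random variables, each of which affects at most $\Delta$ of the $X_i$. Then $X=\sum_iX_i$ satisfies

$$\Pr[X\ge \mathbf EX+\eta m]\le e^{-2\eta^2m/\Delta},\qquad \Pr[X\le \mathbf EX-\eta m]\le e^{-2\eta^2m/\Delta}.\tag{3}$$

For $\Delta=1$ this is Hoeffding's inequality.

## 3 Learning with OR-Gate Hypotheses

We first record the upper bounds against which our hardness results should be measured.

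**Theorem 1** *(Kearns et al. [14, Theorem 2]) Given observations from $D\in OR_n^k$, a fair circuit generating exactly $D$ can be found with probability $1-\delta$ in time polynomial in $n$, $k^k$ and $\log(1/\delta)$.*

The next theorem follows by standard arguments.

**Theorem 2** *Let $n\ge4$ and $0<\epsilon<1$. The class $OR_n$ is properly learnable to error $\epsilon$*

*(a) in time $(n/\epsilon)^{O(\log\log(n/\epsilon))}$;*

*(b) from $\mathrm{poly}(n/\epsilon)$ observations, and in time $\mathrm{poly}(n/\epsilon)$ if $\mathrm{NP}=\mathrm{RP}$.*

*The same bounds hold for Kullback-Leibler divergence $\epsilon$ if the hypothesis may be a mixture of two fair circuits.*

**Proof:** Replacing every gate of fan-in greater than $\kappa$ by a gate with $\kappa$ new inputs changes the distribution by at most $2n2^{-\kappa}$ in total variation.

For (a), take $\kappa=\lceil\log(2n/\epsilon)\rceil$. A gate of fan-in $j$ outputs 0 with probability $2^{-j}$, so polynomially many observations identify the gates of fan-in at most $\kappa$. Apply Theorem 1 to these gates and replace the others as above.

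For (b), draw $m=O(n\kappa\log(n\kappa)/\epsilon^2)$ observations, where $\kappa=O(\log(n/\epsilon))$ is large enough that $2n2^{-\kappa}\le\epsilon/(100m)$. At a cost of $1/100$ in confidence and $\epsilon/100$ in accuracy, we may assume that $D\in OR_n^\kappa$. This class has at most $(n\kappa+1)^{n\kappa}$ members.

If $TV(D,Q)>\epsilon/2$, then $\sum_y\sqrt{D[y]Q[y]}\le e^{-\epsilon^2/8}$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ has at least a quarter of the likelihood of $D$ is then at most $2e^{-m\epsilon^2/8}$. By a union bound, it suffices to maximize the likelihood to within a factor of 4. Likelihoods can be approximated within a factor of 2 in deterministic polynomial time with a $\Sigma_2^p$ oracle [18], so this search lies in the polynomial hierarchy. If $\mathrm{NP}=\mathrm{RP}$, the hierarchy equals BPP [19].

For the last claim, learn $Q$ to error $\lambda=(\epsilon/(10n))^2$, and obtain $Q'$ by mixing in the uniform distribution with coefficient $\lambda$. For $a>b>0$ we have $a\log(a/b)\le(a-b)(\log(a/b)+2)$. Hence $KL(D\|Q')\le2\lambda(n+\log(1/\lambda)+2)\le\epsilon$. □(Theorem 2)

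## 4 Linear Systems and Solutions of Small Height

In this section we describe the problem from which we reduce. A learner will yield only a rational solution with small numerators and denominator, so we need hardness for solutions of that kind.

**Definition 4** *A* cover system *is a list of equations $\sum_{v\in C}x_v=1$, each containing between one and three distinct variables, such that every variable occurs in exactly three equations. A solution has* height at most $K$ *if it has the form $x_v=u_v/q$ for integers $1\le q\le K$ and $|u_v|\le K$.*

Repeated equations count separately, and a solution may have negative entries.

**Theorem 3** *For every constant $c\ge1$, it is NP-hard to distinguish cover systems with $N$ equations that have a $\{0,1\}$ solution from those that have no solution of height at most $(\log N)^c$.*

**Proof:** A label cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a partial map $\pi:\Sigma\to\Sigma$ for each edge $(w,w')$. A labeling satisfies the edge if $\pi$ maps the label of $w$ to that of $w'$. The value of the instance is the largest (weighted) fraction of edges that a labeling satisfies. Dinur and Steurer [8, Corollary 1.4] prove that for every constant $c'$ it is NP-hard to distinguish value 1 from value at most $(\log N_0)^{-c'}$, for instances of size $N_0$ with $|\Sigma|\le N_0$. We take $c'=4c+1$. Instances of bounded size can be solved directly, so we assume that $N_0$ is large.

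Identify $\Sigma$ with a subset of $\{0,1\}^a$, where $2^a\le2|\Sigma|$. For all vertices $w$, edges $(w,w')$, labels $\sigma'$ and vectors $\alpha\in\{0,1\}^a$, write the equations

$$1=\sum_\sigma x_{w,\sigma},\qquad x_{w',\sigma'}=\sum_{\sigma\in\pi^{-1}(\sigma')}x_{w,\sigma},\qquad g_{w,\alpha}=\sum_{\sigma:\ \alpha\cdot\sigma\text{ odd}}x_{w,\sigma}.\tag{4}$$

A labeling that satisfies all edges gives a $\{0,1\}$ solution.

Conversely, take a solution of height at most $K$ with denominator $q$, and put $u_{w,\sigma}=qx_{w,\sigma}$. For every $\alpha$,

$$\Big|\sum_\sigma(-1)^{\alpha\cdot\sigma}u_{w,\sigma}\Big|=|q-2qg_{w,\alpha}|\le3K.$$

Parseval's identity gives $\sum_\sigma u_{w,\sigma}^2\le9K^2$. So the list $\Lambda_w=\{\sigma:u_{w,\sigma}\ne0\}$ has at most $9K^2$ members, and it is nonempty by the first equation of (4). By the second equation, each member of $\Lambda_{w'}$ has a preimage in $\Lambda_w$. Choosing labels at random from the lists thus satisfies each edge with probability at least $1/(81K^4)$.

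It remains to convert (4) into a cover system. Add variables $o,o'$ with equations $o=1$ and $o+o'=1$, to serve as the constants 1 and 0. Introduce a variable for each partial sum in (4), starting from $o'$, so that the remaining equations have the form $z=y+x$ or $z=y$. Using a new variable $\bar z$, replace each of these by $z+\bar z=1$ together with $y+x+\bar z=1$ or $y+\bar z=1$, respectively.

Next list every equation three times. If a variable $x$ now has $3d$ occurrences, replace them by distinct variables $x_1,\dots,x_{3d}$. Add variables $\bar x_1,\dots,\bar x_{3d}$ and $x'_1,\dots,x'_d$, with the equations

$$x_i+\bar x_i=1,\qquad \bar x_i+x_{i+1}=1,\qquad \bar x_i+x'_{\lceil i/3\rceil}=1\qquad(1\le i\le3d),$$

where $x_{3d+1}$ means $x_1$. These equations force the copies of $x$ to agree, and every variable now occurs exactly three times.

A $\{0,1\}$ solution of (4) extends to a $\{0,1\}$ solution of the cover system. Any solution of the cover system gives a solution of (4) of no greater height. The number of equations is $N\le N_0^{O(1)}$. For $K=(\log N)^c$ we therefore have $1/(81K^4)>(\log N_0)^{-c'}$, as required. □(Theorem 3)

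## 5 Hiding a Solution in an OR Circuit

We now give the central construction. It associates a distribution with each solution of a cover system in $[0,1]^V$, where $V$ is the set of variables. These distributions are extremely close to one another, and those of the $\{0,1\}$ solutions are fair circuits.

**Theorem 4** *Let $k$ exceed a suitable absolute constant, and let $t=\lfloor(\log k)/5\rfloor$. Consider a cover system with $N$ equations that has a solution in $[0,1]^V$. There is a set $\Gamma$ of $2tN$ gates, and a weight function $\mu_x$ on $\Gamma$ for every solution $x\in[0,1]^V$, with the following properties.*

*(a) If $x\in\{0,1\}^V$, then $D_{\mu_x}$ is a fair circuit of fan-in at most $k$.*

*(b) For $1\le|T|\le3$, the number $U_{\mu_x}(T)$ is an integer $U(T)\le k|T|$ that does not depend on $x$.*

*(c) Any two solutions $x,x'\in[0,1]^V$ satisfy $TV(D_{\mu_x},D_{\mu_{x'}})\le Nk^{1-0.19k}$.*

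*(d) Let $q$ be a positive integer. If an integer-valued weight function $\nu$ on $\Gamma$ satisfies $U_\nu(T)=qU(T)$ for all $1\le|T|\le3$, then the system has a solution of height at most $qk$.*

*For rational $x$, the nonzero values of $\mu_x$ can be listed in time polynomial in $N$, $k$ and the length of $x$.*

**Proof:** The idea is to give each equation a group of gates, and each variable a set of inputs feeding its three groups. Changing a variable will have no effect on intersections of order at most $t$ that involve more than one group. It will affect intersections inside a single group, but there the effects of the different variables add up to a constant, because the equation holds.

Let $L=\mathrm{lcm}(1,\dots,t)$ and $s=\lceil0.95k\rceil$. Hanson [10] proved that $L\le3^t$. For large $k$ we thus have $t\ge3$ and

$$L^22^t\le18^t\le k^{0.84}\le k-s.\tag{5}$$

For $1\le j\le t$, define

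$$w_j=\frac{L^2}{j\binom tj^2}=j\left(\frac{L}{j\binom tj}\right)^2.$$

Each $w_j$ is an integer, because

$$\frac1{j\binom tj}=\int_0^1y^{j-1}(1-y)^{t-j}\,dy=\sum_{i=0}^{t-j}\binom{t-j}i\frac{(-1)^i}{j+i}$$

and every denominator on the right divides $L$.

Give each equation $C$ a group $\Gamma_C$ of $t$ *core gates*. For a variable $v$, let $\Gamma(v)$ be the union of the groups of its three equations. A *level-$j$ set of $v$* is a subset of $\Gamma(v)$ containing exactly $j$ gates from each of these groups. Let $\lambda_v^1$ give weight $w_j$ to every level-$j$ set of $v$ with $j$ odd. Let $\lambda_v^0$ do the same for even $j\ge2$. Define

$$\lambda_x=\sum_v\big(x_v\lambda_v^1+(1-x_v)\lambda_v^0\big).$$

Finally, give each core gate $i$ a *control gate* $i'$. Obtain $\mu_x$ from $\lambda_x$ by giving each pair $\{i,i'\}$ weight $s$.

Each variable contributes at most $2^{3t}\le k$ sets, and counting occurrences gives $|V|\le N$. The construction therefore takes polynomial time.

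**Lemma 5** *For every set $T$ of core gates with $1\le|T|\le t$, the number $I_{\lambda_x}(T)$ is an integer that does not depend on the solution $x$. For $i\in\Gamma_C$,*

$$I_{\lambda_x}(\{i\})=\frac{L^2}t\Big(|C|(2^{t-1}-1)+1\Big).\tag{6}$$

**Proof:** Only variables $v$ with $T\subseteq\Gamma(v)$ contribute. Fix such a variable, and suppose that $T$ has $a_1,a_2,a_3$ gates in its three groups. Write $(j)_a=j(j-1)\cdots(j-a+1)$. The level-$j$ sets containing $T$ have total weight

$$w_j\binom tj^3\prod_{l=1}^3\frac{(j)_{a_l}}{(t)_{a_l}}=L^2\binom tjP_T(j),\qquad\text{where}\quad P_T(j)=\frac1j\prod_{l=1}^3\frac{(j)_{a_l}}{(t)_{a_l}}.$$

Since $T$ is nonempty, $P_T$ is a polynomial, and its degree is $|T|-1<t$. Its $t$-th finite difference $\sum_{j=0}^t(-1)^j\binom tjP_T(j)$ is therefore zero. Separating the term $j=0$ gives

$$I_{\lambda_v^1}(T)-I_{\lambda_v^0}(T)=L^2P_T(0).$$

In particular, $L^2P_T(0)$ is an integer.

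If $T$ meets at least two groups, the product defining $P_T$ is divisible by $j^2$, so $P_T(0)=0$. In this case $I_{\lambda_x}(T)=\sum_vI_{\lambda_v^0}(T)$.

If $T\subseteq\Gamma_C$, the contributing variables are those of $C$, and $P_T$ is the same for all of them. Since $\sum_{v\in C}x_v=1$,

$$I_{\lambda_x}(T)=\sum_{v\in C}I_{\lambda_v^0}(T)+L^2P_T(0).$$

Both expressions are integers independent of $x$. For a single gate we have $P_T=1/t$ and $I_{\lambda_v^0}(T)=(L^2/t)(2^{t-1}-1)$, which gives (6). □(Lemma 5)

By (5) and (6), every gate has total weight at most $s+L^22^t\le k$ under $\mu_x$. Together with the lemma and inclusion-exclusion, this proves (a) and (b). The next lemma shows that the control gates conceal the intersections of order greater than $t$.

**Lemma 6** *Property (c) holds.*

**Proof:** Call a core gate $i$ *open* if the set $\{i,i'\}$ is inactive. Gates are open independently with probability $2^{-s}$, so we may use the same set $\Omega$ of open gates for both distributions. Given $\Omega$, the outputs outside $\Omega$ are determined. The outputs in $\Omega$ follow the marginal of $D_{\lambda_x}$ or of $D_{\lambda_{x'}}$.

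Suppose that no $\Gamma(v)$ contains more than $t$ open gates, and let $T\subseteq\Omega$ be nonempty. If $|T|\le t$, then $I_{\lambda_x}(T)=I_{\lambda_{x'}}(T)$ by Lemma 5. If $|T|>t$, then $T$ lies in no $\Gamma(v)$, and both numbers are zero. The two marginals on $\Omega$ are thus equal. It follows that

$$TV(D_{\mu_x},D_{\mu_{x'}})\le|V|\binom{3t}{t+1}2^{-s(t+1)}\le Nk\cdot2^{-0.19k\log k}.$$

□(Lemma 6)

We have seen that intersections of order $t$ reveal nothing about $x$. We now show that intersections of order 3 nevertheless determine the shape of every input.

**Lemma 7** *Property (d) holds.*

**Proof:** Fix a solution $x\in[0,1]^V$. By inclusion-exclusion, $I_\nu(T)=qI_{\mu_x}(T)$ for $1\le|T|\le3$. In particular, $I_\nu(\{i'\})=I_\nu(\{i,i'\})=qs$, and $I_\nu(\{i',g\})=0$ for every gate $g\notin\{i,i'\}$. So the only set of positive weight containing $i'$ is $\{i,i'\}$, and its weight is $qs$. Removing these pairs leaves an integer-valued weight function $\nu'$ on the core gates, with $I_{\nu'}(T)=qI_{\lambda_x}(T)$ for $1\le|T|\le3$.

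Let $f(A)$ be any polynomial of degree at most 3 in the indicator vector of $A$, with no constant term. Expanding $f$ into monomials gives

$$\sum_A\nu'(A)f(A)=q\sum_A\lambda_x(A)f(A).\tag{7}$$

Write $e_C=|A\cap\Gamma_C|$. We apply (7) to

$$f_1(A)=\sum_Ce_C\,(3e_C-|A|)^2\qquad\text{and}\qquad f_2(A)=\sum e_Ce_{C'}e_{C''},$$

where the last sum ranges over triples of distinct equations that have no common variable. Both functions are nonnegative, and both vanish on every level set. Hence both vanish on every $A$ with $\nu'(A)>0$.

The condition $f_1(A)=0$ says that every group met by $A$ contains exactly a third of $A$. The condition $f_2(A)=0$ then says that the three groups met by $A$ belong to one variable. Assign $A$ to such a variable, and define

$$u_v=\sum_{A\text{ assigned to }v}\nu'(A)\,\frac{|A|}3.$$

The $u_v$ are nonnegative integers. Applying (7) to $f=e_C$ and using (6), we get

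$$\sum_{v\in C}u_v=qL^2\big(|C|(2^{t-1}-1)+1\big)$$

for every equation $C$. Therefore

$$\tilde x_v=\frac{u_v-qL^2(2^{t-1}-1)}{qL^2}$$

solves the system. Since $0\le u_v\le qL^2(3\cdot2^{t-1}-2)$, the numerators and the denominator have absolute value at most $qL^22^t\le qk$. □(Lemma 7)

This establishes all four properties. □(Theorem 4)

## 6 Hardness Results

We can now prove the main theorem. As usual, time bounds are assumed to be nondecreasing and time constructible.

**Theorem 8** *Fix $0<\gamma<1$ and $\Theta$. Let $k=k(n)$ be computable in time polynomial in $n$, and suppose that for all large $n$,*

$$k\log k\ge50\log n\qquad\text{and}\qquad k\le\frac\gamma{18}\log n.$$

*Let $\mathcal A$ be an algorithm that runs in time $R(n)$ and draws at most $k^{k/6}$ observations. Suppose that for every $D\in OR_n^k$, with probability at least $2/3$, it outputs a $\Theta$-mixture $\hat D$ with at most $2^{n^{1-\gamma}}$ components such that*

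$$KL(D\|\hat D)\le n^{1-\gamma}\qquad\text{or}\qquad TV(D,\hat D)\le1-2^{-n^{1-\gamma}}.$$

*Then satisfiability of formulas of length $\ell$ can be decided by a randomized algorithm with one-sided error in time polynomial in $\ell$ and $R(\ell^{O(1)})$. In particular, if $R$ is polynomial then $\mathrm{NP}=\mathrm{RP}$.*

**Proof:** We run $\mathcal A$ on observations generated from a fractional solution, which can be found by linear programming. If a $\{0,1\}$ solution exists, then $\mathcal A$ cannot tell the difference, and its hypothesis contains a certificate that a solution of small height exists.

Let $\Theta=\{\rho_1,\dots,\rho_r\}$ and $\rho=\min_j\rho_j$. We decide the problem of Theorem 3 with $c=r+2$. Given a cover system with $N$ equations, set $n=N^{\lceil8/\gamma\rceil}$. Then $k\le\log N$. We may assume that $N$, and with it $k$, exceeds any given constant.

Let $t$, $\Gamma$ and $\mu_x$ be as in Theorem 4. Divide the $n$ gates into

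$$M=\lfloor n/(2tN)\rfloor\ge n^{1-\gamma/4}/2$$

*blocks*, each a copy of $\Gamma$, and some leftover gates. For a solution $x\in[0,1]^V$, let $D_x$ consist of an independent copy of $D_{\mu_x}$ on each block and independent fair bits on the leftover gates. If $x\in\{0,1\}^V$, then $D_x\in OR_n^k$.

The reduction first finds a rational solution $x^*\in[0,1]^V$, and rejects if there is none. From $x^*$ it computes the integers $U(T)$. We say that a $\Theta$-circuit with gate set $\Gamma$ *matches* if

$$\Big|\Pr[\text{all gates of }T\text{ output }0]-2^{-U(T)}\Big|\le2^{-4k}\qquad\text{for all }1\le|T|\le3.$$

This condition can be checked exactly in polynomial time. A matching circuit is the certificate we seek.

**Lemma 9** *If some $\Theta$-circuit matches, then the system has a solution of height at most $k^{r+2}$.*

**Proof:** Let $\nu_j(A)$ count the inputs of bias $\rho_j$ that feed exactly the gates of $A$, and let $\theta_j=-\log(1-\rho_j)\ge\rho$. All gates of $T$ output 0 with probability $2^{-W(T)}$, where $W(T)=\sum_j\theta_jU_{\nu_j}(T)$.

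Let $1\le|T|\le3$. Since $U(T)\le3k$, matching implies $|2^{U(T)-W(T)}-1|\le2^{-k}$. Hence

$$|W(T)-U(T)|\le2^{1-k}\qquad\text{and}\qquad\sum_jU_{\nu_j}(T)\le4k/\rho.$$

Put $Z=\lceil16k/\rho\rceil$. By Dirichlet's theorem on simultaneous approximation, there are integers $1\le q\le Z^r\le k^{r+1}$ and $p_1,\dots,p_r$ with $|q\theta_j-p_j|\le1/Z$ for all $j$. The $p_j$ are necessarily nonnegative. The integer-valued weight function $\nu=\sum_jp_j\nu_j$ satisfies

$$|U_\nu(T)-qU(T)|\le\frac{4k}{\rho Z}+q2^{1-k}<1.$$

Both $U_\nu(T)$ and $qU(T)$ are integers, so they are equal. Now apply Theorem 4(d). □(Lemma 9)

A hypothesis with very small overlap need not match on any block as it stands. For instance, it may have a few extra inputs that feed every gate. The next lemma shows how to prune it. Define

$$\eta=2^{-4k-1},\qquad\Delta=2^k\lceil4/\rho\rceil,\qquad h=\lfloor\eta^2M/\Delta\rfloor.$$

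Since $2^{9k}\le n^{\gamma/2}$, we have $h=\Omega(n^{1-3\gamma/4})$. We write $H-F$ for the circuit $H$ with the inputs in $F$ deleted.

**Lemma 10** *Given a $\Theta$-circuit $H$ with $n$ gates, we can compute in polynomial time a set $F$ of its inputs with the following property. If no block of $H-F$ matches, then every $\{0,1\}$ solution $x$ satisfies $ov(D_x,H)\le2e^{-\rho^2h/8}$.*

**Proof:** Initially $F$ is empty and all blocks are *live*. While $|F|<h$ and some input outside $F$ feeds at least $\Delta$ live blocks, add that input to $F$ and retire exactly $\Delta$ of those blocks. There are two cases.

Suppose first that the process ends with $|F|=h$. For each input in $F$, choose a gate that it feeds in each of the $\Delta$ blocks retired with it. This gives $h$ sets of $\Delta$ gates, and all the chosen gates lie in distinct blocks. Let $X$ count the sets whose gates all output 1.

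Under $D_x$ these $h$ events are independent, and each has probability at most $(1-2^{-k})^\Delta\le e^{-4/\rho}\le\rho/4$. Under $H$, the count $X$ is at least the number of inputs in $F$ that equal 1. Those inputs are independent and have bias at least $\rho$. Applying (1) to the event $X\ge\rho h/2$, and using Hoeffding's inequality, gives $ov(D_x,H)\le2e^{-\rho^2h/8}$.

Suppose instead that $|F|<h$. There remain $M'\ge M-h\Delta\ge M/2$ live blocks, and every input outside $F$ feeds fewer than $\Delta$ of them. Fix an assignment $\omega$ to $F$, and let $H_\omega$ be the resulting conditional distribution.

We claim that every live block $B$ has an event whose probabilities under $H_\omega$ and $D_x$ differ by more than $2\eta$. If some input of $F$ that feeds $B$ is set to 1, then a gate of $B$ never outputs 0 under $H_\omega$. Under $D_x$ it does so with probability at least $2^{-k}$. Otherwise $B$ is distributed as in $H-F$, and the claim holds because that block does not match.

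Let $X_B$ be the indicator of this event or of its complement, chosen to have the larger mean under $H_\omega$. Consider the event that $\sum_BX_B$ exceeds its mean under $D_x$ by at least $\eta M'$. The $X_B$ are independent under $D_x$. Under $H_\omega$, each remaining input affects fewer than $\Delta$ of them. By (1) and (3),

$$ov(D_x,H_\omega)\le2e^{-2\eta^2M'/\Delta}\le2e^{-h}.$$

Finally, $H$ is a mixture of at most $2^h$ distributions $H_\omega$. By (1), $ov(D_x,H)\le2(2/e)^h\le2e^{-\rho^2h/8}$. □(Lemma 10)

We now complete the reduction. It runs $\mathcal A$ on observations from $D_{x^*}$, computing each activation probability to within $2^{-n}$. It rejects if $\mathcal A$ exceeds its time or sample bound, or fails to output a $\Theta$-mixture. Otherwise it applies Lemma 10 to each component $H$, and accepts if and only if some block of some $H-F$ matches. The running time is polynomial in $n$ and $R(n)$.

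If the reduction accepts, then by Lemma 9 the system has a solution of height at most $k^{r+2}\le(\log N)^c$. So it never accepts a negative instance.

Suppose that the system has a $\{0,1\}$ solution $x$. We have $MN\le n\le k^{0.02k}$. By Theorem 4(c), the total variation distance between $k^{k/6}$ observations from $D_{x^*}$ and as many from $D_x$ is at most

$$k^{k/6}\cdot MN\cdot k^{1-0.19k}\le k^{1-k/300}=o(1).$$

Rounding the activation probabilities adds at most $k^{k/6}\,\mathrm{poly}(n)\,2^{-n}=o(1)$. Thus, with probability at least $2/3-o(1)$, the output $\hat D$ meets the guarantee of $\mathcal A$ for the target $D_x$. By (2), either form of this guarantee implies

$$ov(D_x,\hat D)\ge2^{-n^{1-\gamma}-1}.$$

If no pruned component had a matching block, then (1) and Lemma 10 would give

$$ov(D_x,\hat D)\le2^{n^{1-\gamma}}\cdot2e^{-\rho^2h/8}.$$

For large $n$ these bounds are incompatible, because $h=\Omega(n^{1-3\gamma/4})$. The reduction therefore accepts with probability at least $1/2$. □(Theorem 8)

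Combining Theorem 8 with the upper bounds of Section 3 gives the conclusions stated in the introduction.

**Corollary 11** *Fix any error $0<\epsilon<1$.*

*(a) Let $k(n)$ be computable in time polynomial in $n$. If $k\log k=O(\log n)$, then $OR_n^k$ is properly learnable in polynomial time. If $k\log k=\omega(\log n)$, then it is properly learnable in polynomial time if and only if $\mathrm{NP}=\mathrm{RP}$.*

*(b) The class $OR_n$ is properly learnable in time $n^{O(\log\log n)}$. Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$, it is not properly learnable in time $n^{(\log\log n)/220}$, and no algorithm properly learns $OR_n^k$ for all $n$ and $k$ in time $\mathrm{poly}(n)\,k^{o(k)}$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{n^{o(1)}})$, no algorithm properly learns $OR_n$ from $n^{(\log\log n)/220}$ observations in time $2^{n^{o(1)}}$.*

**Proof:** The upper bounds are Theorems 1 and 2. For the lower bounds, use Theorem 8 with $\gamma=1/2$, and let $k_1=\lfloor(\log n)/36\rfloor$.

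For (a), apply the theorem with fan-in $k'=\min(k,k_1)$. We have $OR_n^{k'}\subseteq OR_n^k$ and $k'\log k'=\omega(\log n)$, so the permitted sample size exceeds every polynomial.

For (b) and (c), apply it with fan-in $k_1$. The permitted sample size is then $k_1^{k_1/6}=n^{(1-o(1))(\log\log n)/216}$. For large $n$, this exceeds both $n^{(\log\log n)/220}$ and $\mathrm{poly}(n)\,k_1^{o(k_1)}$. □(Corollary 11)

## 7 Proper and Improper Learning

Some restriction on the hypothesis is unavoidable in this proof. The distribution $D_{x^*}$ used by the reduction is extremely close to the target in total variation. It is generated by an OR circuit of fan-in $O(k)$ with unrestricted biases, and that circuit is easy to compute from the cover system.

For the same reason, the proof shows more than we have stated. The reduction could hand this circuit to the learner, with its biases rounded to $n$ bits. So even when an accurate OR circuit with biased inputs is given, it is NP-hard under randomized reductions to find a fair one that is even weakly accurate, although a perfect fair circuit is promised to exist. With $k^{O(k)}$ genuine observations, the rare events in which many related gates are open become visible, and Theorem 1 recovers the circuit from them.

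We have not optimized the constant $1/6$. We leave open whether the transition occurs at $k^{(\beta+o(1))k}$ observations for a single constant $\beta$.

## References

[1] N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9:205–260, 1992.

[2] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2):317–331, 1997.

[3] S. Arora, R. Ge, T. Ma, and A. Risteski. Provable learning of noisy-or networks. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

[4] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[5] V. Chvátal. Recognizing intersection patterns. *Annals of Discrete Mathematics*, 8:249–251, 1980.

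[6] C. Daskalakis, I. Diakonikolas, and R. A. Servedio. Learning transformed product distributions. arXiv:1103.0598, 2011.

[7] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3):854–879, 2000.

[8] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014. Numbering as in arXiv:1305.1979.

[9] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures and Algorithms*, 47(1):99–108, 2015.

[10] D. Hanson. On the product of the primes. *Canadian Mathematical Bulletin*, 15:33–37, 1972.

[11] Y. Jernite, Y. Halpern, and D. Sontag. Discovering hidden variables in noisy-or networks using quartet tests. In *Advances in Neural Information Processing Systems*, pages 2355–2363, 2013.

[12] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16:465–477, 1996.

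[13] M. Kearns and Y. Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, 1998.

[14] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *Proceedings of the 26th ACM Symposium on Theory of Computing*, pages 273–282, 1994.

[15] J. Kilian, E. Petrank, and G. Tardos. Probabilistically checkable proofs with zero knowledge. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, 1997.

[16] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10:349–365, 1990.

[17] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

[18] L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14(4):849–861, 1985.

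[19] S. Zachos. Probabilistic quantifiers and games. *Journal of Computer and System Sciences*, 36(3):433–451, 1988.
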